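\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\allowdisplaybreaks

\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vf}{\bm{f}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Node Coverage in Sampling-Based Planning Under STL Specifications: A Speed Threshold}
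\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much of a forward invariant time-varying set is covered by the nodes of the RRT$^\star$ variant that Marchesini, Liu, Lindemann and Dimarogonas introduced for Signal Temporal Logic (STL) tasks. Let a controllable system $\dot{\vx}=A\vx+B\vu+\vp$ in $\RR^n$ start at an interior point $\vx_0$ of the set, away from the obstacles, and let zero be an interior input. On a short initial time interval the answer has a threshold. If $\|A\vx_0+\vp\|>1$, the nodes are almost surely dense in an open subset of state-time space. If $\|A\vx_0+\vp\|<1$, their closure almost surely has box dimension at most two, for every $n$ and every tuning of the planner. The same bound holds over the whole horizon for a single integrator with diagonal input weight in slowly shrinking, obstacle-free boxes of positive volume. We also give a planar task with one obstacle that a constant input solves, but on which the planner fails forever with positive probability, for every tuning with diagonal input weight. The planner, as stated in continuous time, is therefore neither probabilistically complete nor asymptotically optimal.
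\end{abstract}

\section{Introduction}
Rapidly Exploring Random Trees (RRT) \cite{lavalle} and RRT$^\star$ \cite{karaman} owe their guarantees to coverage: in geometric planning, the nodes become dense in the part of the free space that can be reached \cite{kuffner}. For tasks in Signal Temporal Logic (STL), Marchesini, Liu, Lindemann and Dimarogonas \cite{source} compute a forward invariant time-varying polytope $\cB(t)$ whose trajectories satisfy the task, and grow an RRT$^\star$ inside it. Each iteration samples a state and a time, selects the nearest earlier node, and steers from it with a linear-quadratic tracking cost, at most until the sampled time.

It is proved in \cite{source} that any returned trajectory satisfies the task. Asymptotic optimality is announced in the abstract, but coverage is not analyzed. Here we ask which points of $\cB(t)$ the nodes approach when the planner runs forever.

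\subsubsection*{Contributions}
Two features of the planner work against each other. The duration of an expansion is set by the time gap between the sample and its nearest node, and this gap can shrink as the tree grows. Over a duration $\Delta$, however, the sample moves the new node by only $O(\Delta^2)$ from the end of the least-energy trajectory, which we call \emph{coasting}. We prove three consequences.

First, suppose that coasting is a Lipschitz flow of speed less than one, that $\cB(t)$ shrinks while keeping positive volume, and that no obstacle is reachable. Then the closure of the nodes almost surely has upper box dimension at most two in $\RR^{n+1}$ (Theorem~\ref{thm:dim}). For $n\geq2$ it is thus nowhere dense. The hypotheses hold over the whole horizon for a single integrator with diagonal input weight in slowly shrinking, obstacle-free boxes.

Second, the speed one cannot be raised. For every controllable linear system with an interior start away from obstacles and zero as an interior input, the dimension on a short initial interval jumps from at most $2$ to $n+1$ as $\|A\vx_0+\vp\|$ crosses one (Theorem~\ref{thm:threshold}).

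Third, while coasting is slow and stays clear of obstacles, finitely many sampled times can confine all future nodes to a thin tube around it (Theorem~\ref{thm:trap}). This gives a single planar instance on which completeness and asymptotic optimality fail for every tuning with diagonal input weight (Theorem~\ref{thm:example}). Its set $\cB(t)$ is the unique optimum of the linear program of \cite{source}. The soundness results of \cite{source} are not affected.

\subsubsection*{Related work}
The coverage of geometric RRT is studied in \cite{kuffner,anand}. Kinodynamic trees are complete with random inputs and random durations \cite{kleinbort} and with suitable interpolation between states \cite{caron}, and exact optimal connections give asymptotic optimality for linear systems \cite{webb}. It is well known that Euclidean nearest neighbours can slow exploration under dynamics \cite{glassman}. The closest negative result is that of Kunz and Stilman \cite{kunz}, whose counterexample shows that RRT with a fixed time step and best-input extension is not probabilistically complete. In our setting the durations vary continuously, and Theorem~\ref{thm:dim} describes almost every run. We know of no earlier bound on the dimension of the nodes of an RRT that falls below the dimension of its reachable set.

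In state-time space, the planners of \cite{grothe,zhang} obtain their guarantees with extensions that reach nearby samples exactly, and the complete kinodynamic planners of \cite{queissner} use random rollouts. The incompleteness noted in \cite{queissner} for a naive planner comes from pruning, which is absent here. The recent successor \cite{successor} of \cite{source} uses a different exploration scheme, to which our results do not apply.

We borrow some classical tools. Coasting in boxes is an instance of Moreau's sweeping process \cite{moreau}, which we identify by a taut string argument. Lemma~\ref{lem:cover} uses a greedy tree partition in the style of \cite{kundu}, and Appendix~\ref{app:gain} uses the small-time scaling familiar from controllability Gramians \cite{seidman}.

\subsubsection*{Organization}
Section~\ref{sec:prelim} recalls the planner and Section~\ref{sec:problem} states the question. Section~\ref{sec:coast} compares steering with coasting. The dimension bound and the threshold are proved in Section~\ref{sec:dim}, and the trapping result in Section~\ref{sec:trap}. Section~\ref{sec:case} gives the planar instance, and Section~\ref{sec:conclusion} lists what remains open.

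\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\vx\|_Q^2=\vx^TQ\vx$, and $\vol$ for Lebesgue measure. For a bounded set $S$, let $\mathcal N(S,\varepsilon)$ be the least number of sets of diameter at most $\varepsilon$ that cover it. Its upper box dimension is
\[
\overline{\dim}\,S=\limsup_{\varepsilon\to0}\frac{\log\mathcal N(S,\varepsilon)}{\log(1/\varepsilon)}.
\]
Constants $C,C_0,C_1,\ldots$ may depend on the instance and the tuning, but not on the number of iterations.

\section{Preliminaries}\label{sec:prelim}
Let $(A,B)$ be controllable and consider
\begin{equation}\label{eq:dyn}
\dot{\vx}=A\vx+B\vu+\vp,
\end{equation}
with states in a polytope $\mathbb X\subset\RR^n$, inputs in a polytope $\mathbb U\subset\RR^m$, and initial state $\vx_0$. We set $\vf_0=A\vx_0+\vp$.

\subsection{Time-varying sets}
In \cite[Sec.~IV]{source}, a subtask with polyhedral predicate $g(\vx)\geq0$ is encoded on an interval $[0,\beta]$ by the set
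\begin{equation}\label{eq:set}
\{\vx\in\mathbb X\mid g(\vx)+\bar\gamma\max\{0,1-t/\alpha\}\geq r\}.
\end{equation}
The times $0<\alpha\leq\beta$ come from the temporal operators, and a linear program selects $\bar\gamma\geq0$ and the robustness $r>0$. The set $\cB(t)$ is the intersection of the sets of the subtasks that have not yet expired. It is defined up to the horizon $T$ of the task, where we take its left limit.

We call $\cB$ \emph{shrinking} on an interval if $\cB(s)\subseteq\cB(t)$ for all $t\leq s$ in it. Before the first subtask expires, $\cB$ is shrinking and its defining inequalities are continuous in $t$.

A trajectory of \eqref{eq:dyn} is \emph{admissible} if its input lies in $\mathbb U$ and its state lies in $\cB(t)$ at each time $t$. Obstacles play no role in this definition. As in \cite{source}, we assume that $\vx_0\in\cB(0)$ and that an admissible trajectory on $[t,T]$ starts from each point of $\cB(t)$. The set of states at time $t$ of admissible trajectories from $(\vx_0,0)$ is denoted by $\cR(t)$.

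\subsection{The planner}
A \emph{tuning} consists of positive definite matrices $Q$ and $R$, a maximal duration $\delta_{max}>0$, and a rewiring radius. Starting from the root $(\vx_0,0)$, Algorithm~1 of \cite{source} repeats the following steps.
\begin{enumerate}
\item Draw $s$ uniformly from $[0,T]$, and then $\vy$ uniformly from $\cB(s)$.
\item Among the nodes $(\vx,t)$ with $t\leq s$, select as \emph{parent} the one that minimizes
\begin{equation}\label{eq:dist}
\dist((\vy,s),(\vx,t))=\|\vy-\vx\|+|s-t|.
\end{equation}
We break ties in favour of the oldest node, and call $s-t$ the \emph{lag}.
\item With the \emph{duration} $\Delta=\min\{s-t,\delta_{max}\}$, find the admissible trajectory $\zeta$ from $(\vx,t)$ that minimizes
\begin{equation}\label{eq:steer}
\int_t^{t+\Delta}\bigl(\|\zeta(\tau)-\vy\|_Q^2+\|\vu(\tau)\|_R^2\bigr)\,d\tau.
\end{equation}
\item If $\zeta$ avoids the obstacles, add the node $(\zeta(t+\Delta),t+\Delta)$ and rewire.
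\end{enumerate}
Rewiring only changes edges, while Steps 1--3 only read nodes. The nodes therefore do not depend on rewiring, and the words parent, child and ancestor will always refer to the expansion that created a node.\footnote{Almost surely no node has time exactly $T$, so the termination rule of \cite{source} needs a convention, such as a small tolerance or occasional samples at time $T$. None of our results exploits this point.}

\begin{lemma}\label{lem:parent}
Fix a set of nodes, and let $(\vx,t)$ be the parent for $(\vy,s)$. Then:
\begin{enumerate}
\item $(\vx,t)$ is the parent for $(\vy,s')$ whenever $t\leq s'\leq s$;
\item every node $(\vx',t')$ with $t'\leq s$ satisfies $t'-t\leq\|\vx'-\vx\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
The parent minimizes $\|\vy-\vx\|-t$ over the nodes with $t\leq s$. Lowering $s$ only removes competitors, which gives 1). Minimality gives $t'-t\leq\|\vy-\vx'\|-\|\vy-\vx\|$, and hence 2).
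\end{proof}

\section{Problem Formulation}\label{sec:problem}
Run the planner forever. For $0<T_0\leq T$, let $\cK(T_0)\subset\RR^{n+1}$ be the closure of the set of all nodes with time at most $T_0$. It contains the waypoints up to time $T_0$ of every trajectory that the planner can return, with any amount of rewiring.

\begin{problem}
Determine how much of the reachable set $\{(\vx,t)\mid \vx\in\cR(t),\ t\leq T_0\}$ is filled by $\cK(T_0)$, and whether the part that is missed can prevent the planner from solving a feasible task.
\end{problem}

Our approach links two counts at each scale $h$. The expected number of expansions with lag about $h$ is bounded by the number of cells of size about $h$ that contain a node. Conversely, since nodes almost follow the coasting flow, they occupy many cells only if many long expansions took place at earlier times. The two bounds combine into a Gr\"onwall inequality in the time variable.

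\section{From steering to coasting}\label{sec:coast}
For $\vx\in\cB(t)$ and $t\leq s\leq T$, the inputs of admissible trajectories from $(\vx,t)$ form a nonempty closed convex subset of $L^2([t,s],\RR^m)$. Exactly one of them minimizes $\int_t^s\|\vu\|_R^2$. We call its trajectory the \emph{coasting trajectory} and write $\Phi_{s,t}\vx$ for its endpoint. It does not depend on any sampled state.

\begin{lemma}\label{lem:steer}
There is $C_0>0$ such that the minimizer $\zeta$ of \eqref{eq:steer} always satisfies
\[
\|\zeta(t+\Delta)-\Phi_{t+\Delta,t}\vx\|\leq C_0\Delta^2.
\]
\end{lemma}
\begin{proof}
Let $(\bar\zeta,\bar{\vu})$ be the coasting trajectory and its input, and put $e^2=\int\|\vu-\bar{\vu}\|_R^2$. By variation of constants and the Cauchy--Schwarz inequality, $\sup\|\zeta-\bar\zeta\|\leq M\Delta^{1/2}e$, where $M$ depends only on $A,B,R,T$. Since $\bar{\vu}$ is the point of least norm of a convex set containing $\vu$,
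\[
\textstyle\int\|\vu\|_R^2\geq\int\|\bar{\vu}\|_R^2+e^2.
\]
By convexity of the tracking term, and since $\bar\zeta$ and $\vy$ lie in $\mathbb X$,
\[
\textstyle\int\|\zeta-\vy\|_Q^2\geq\int\|\bar\zeta-\vy\|_Q^2-2\|Q\|\diam(\mathbb X)M\Delta^{3/2}e.
\]
Adding these and using the optimality of $\zeta$ gives $e\leq2\|Q\|\diam(\mathbb X)M\Delta^{3/2}$, and the claim follows.
\end{proof}

\begin{definition}\label{def:slow}
Coasting is a \emph{flow} on $[0,T_0]$ if there is $L\geq0$ such that, for all $t\leq\tau\leq s\leq T_0$ and $\vx,\vx'\in\cR(t)$,
\begin{subequations}\label{eq:flow}
\begin{gather}
\Phi_{s,\tau}\Phi_{\tau,t}\vx=\Phi_{s,t}\vx,\\
\|\Phi_{s,t}\vx-\Phi_{s,t}\vx'\|\leq e^{L(s-t)}\|\vx-\vx'\|.
\end{gather}
\end{subequations}
It is \emph{slow} on $[0,T_0]$ if, in addition, there is $V\in[0,1)$ with
\begin{equation}\label{eq:speed}
\|\Phi_{s,t}\vx-\vx\|\leq V(s-t).
\end{equation}
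\end{definition}

We verify this property in two cases. The first is local in time and applies to every system and task.

\begin{proposition}\label{prop:interior}
Let $\vx_0$ lie in the interior of $\cB(0)$, at positive distance from the obstacles, and let $\bm0\in\mathbb U$. For all small enough $T_0$, every input with values in $\mathbb U$ gives an admissible, collision-free trajectory from $\vx_0$ on $[0,T_0]$, and coasting on $[0,T_0]$ is the flow of $\dot{\vx}=A\vx+\vp$. If $\|\vf_0\|<1$, it is slow for all small enough $T_0$.
\end{proposition}
\begin{proof}
A small closed ball around $\vx_0$ misses the obstacles and lies in $\cB(t)$ for all small $t$. Velocities are bounded, so no trajectory leaves the ball before some positive time. The zero input is then admissible from every reachable state, and \eqref{eq:flow} holds with $L=\|A\|$. If $\|\vf_0\|<1$, choose the ball so that the maximum $V$ of $\|A\vx+\vp\|$ on it is less than one.
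\end{proof}

The second case is global in time. It allows the state to start on the boundary of $\cB(0)$ and to be pushed by the moving faces.

\begin{proposition}\label{prop:box}
Let $\dot{\vx}=\vu$, let $R$ be diagonal, and let $\cB(t)=\prod_k[a_k(t),b_k(t)]$ be shrinking on $[0,T]$. Suppose that $a_k$ and $b_k$ are $w_k$-Lipschitz, that $\prod_k[-w_k,w_k]\subseteq\mathbb U$, and that $\sum_kw_k^2<1$. Then $\Phi_{s,t}\vx$ is the Euclidean projection of $\vx$ onto $\cB(s)$, and coasting is slow on $[0,T]$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:box}.
\end{proof}

When coasting is a flow, the errors of Lemma~\ref{lem:steer} add up along a branch. We write $(\vx_j,t_j)$ for node $j$, with the root as node $0$, and $\Delta_j$ for the duration of the expansion that created it.

\begin{lemma}\label{lem:branch}
Let coasting be a flow on $[0,T_0]$. Let $j$ be a node with $t_j\leq T_0$, and let $b$ be $j$ or an ancestor of $j$. Then
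\[
\|\vx_j-\Phi_{t_j,t_b}\vx_b\|\leq C_0e^{LT_0}\sum_{i\in(b,j]}\Delta_i^2,
\]
where $(b,j]$ is the path from $b$ to $j$ with $b$ removed.
\end{lemma}
\begin{proof}
Let $i\in(b,j]$ have parent $i'$. By \eqref{eq:flow} and Lemma~\ref{lem:steer},
$\|\Phi_{t_j,t_i}\vx_i-\Phi_{t_j,t_{i'}}\vx_{i'}\|\leq e^{LT_0}C_0\Delta_i^2$. Sum over $i$.
\end{proof}

\section{From coasting to coverage: Dimension}\label{sec:dim}
The first three subsections use the following hypothesis.

\begin{assumption}\label{ass}
The time $T_0\in(0,T]$ satisfies $T_0=T$ or $T_0<\delta_{max}$. On $[0,T_0]$, coasting is slow, no set $\cR(t)$ meets an obstacle, and $\cB$ is shrinking with $\vol\cB(T_0)>0$.
\end{assumption}

A sample with $s>T_0$ can only create a node at time $\min\{s,t+\delta_{max}\}>T_0$, and samples with $s\leq T_0$ ignore such nodes. We therefore discard all samples with $s>T_0$. The remaining samples are independent and each creates a node, so that iteration $j$ creates node $j$. Their density on $\{(\vy,s)\mid\vy\in\cB(s),\ s\leq T_0\}$ lies between $\theta\varrho$ and $\varrho$, where
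\[
\varrho=\frac1{T_0\vol\cB(T_0)},\qquad\theta=\frac{\vol\cB(T_0)}{\vol\cB(0)}.
\]

Fix a number $N$ of iterations, and put
\[
c=\frac{1-V}{8(\sqrt n+1)},\qquad
h_0=\min\Bigl\{1,T_0,\delta_{max},\frac{1-V}{2C_0}\Bigr\}.
\]
An \emph{$h$-cell} is a half-open cube of the grid of side $ch$ in $\RR^{n+1}$. Its diameter in the metric \eqref{eq:dist} is at most $(1-V)h/8$. It is \emph{occupied} if it contains one of the nodes $0,\ldots,N$. The \emph{$k$th slab} consists of the $h$-cells with time interval $[kch,(k+1)ch)$.

\subsection{Counting expansions by cells}
However long the planner runs, a cell launches on average only a bounded number of expansions at its own scale.

\begin{lemma}\label{lem:count}
Let $0<h\leq h_0$ and $h'>h$, and let $\cC$ be an $h$-cell. The expected number of iterations $j\leq N$ with parent in $\cC$ and lag in $[h,h')$ is at most
\[
\frac{4h'}{\theta h}\,\PP(\cC\text{ is occupied}).
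\]
\end{lemma}
\begin{proof}
Call an iteration with parent in $\cC$ \emph{long} if its lag is in $[h,h')$, and \emph{closing} if its lag is in $[h/2,3h/4]$.

No long iteration can follow a closing one. Indeed, a closing iteration has duration $\Delta$ equal to its lag. By \eqref{eq:speed} and Lemma~\ref{lem:steer}, its new node $(\vx^+,t^+)$ has spatial distance at most $(V+C_0h)\Delta\leq(1+V)\Delta/2$ from the parent. For every point $(\vx,t)\in\cC$ we thus have
\[
t^+-t-\|\vx^+-\vx\|\geq\frac{(1-V)\Delta}2-\frac{(1-V)h}8>0,
\]
and also $t^+-t\leq3h/4+h/8<h$. By part 2) of Lemma~\ref{lem:parent}, no present or future node of $\cC$ can afterwards be a parent with lag at least $h$.

Next, condition on the first $j-1$ iterations. For each existing node $i\in\cC$, let $Y_i$ be the set of $\vy\in\cB(t_i+h)$ such that $i$ is the parent for $(\vy,t_i+h)$, with $Y_i=\emptyset$ if $t_i+h>T_0$. We use part 1) of Lemma~\ref{lem:parent} and the fact that $\cB$ is shrinking. On the one hand, a long iteration with parent $i$ has its sample in $Y_i\times[t_i+h,t_i+h')$. On the other hand, every point of $Y_i\times[t_i+h/2,t_i+3h/4]$ is a possible sample, and it gives a closing iteration with parent $i$. The conditional probabilities therefore satisfy
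\begin{align*}
\PP(j\text{ is long}\mid\text{past})&\leq h'\varrho\sum_i\vol Y_i\\
&\leq\frac{4h'}{\theta h}\,\PP(j\text{ is closing}\mid\text{past}).
\end{align*}
Multiply by the indicator that no closing iteration precedes $j$, take expectations, and sum over $j\leq N$. The left side becomes the expected number of long iterations. The right side becomes $4h'/(\theta h)$ times the probability that some iteration $j\leq N$ is closing, and in that event $\cC$ is occupied.
\end{proof}

\subsection{Counting cells by expansions}
The converse bound is deterministic. Define the nondecreasing function
\[
W_h(t)=\sum_{1\leq j\leq N:\ t_j\leq t,\ \Delta_j>h}\Delta_j^2.
\]

\begin{lemma}\label{lem:cover}
There is $C_1$ such that, for all $0<h\leq1$ and $k\geq0$, the number of occupied $h$-cells in the $k$th slab is at most
\[
C_1\bigl(1+W_h((k+1)ch)/h\bigr).
\]
\end{lemma}
\begin{proof}
Consider the subtree of nodes $j\leq N$ with $t_j\leq(k+1)ch$. Give a node $j\neq0$ the weight $\omega_j=\Delta_j^2$ if $\Delta_j>h$, and $\omega_j=0$ otherwise. Process the nodes with children before parents. Set
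\[
H_j=\max\{\omega_i+H_i\mid i\text{ is an unmarked child of }j\},
\]
with $H_j=0$ if there is no such child, and mark $j\neq0$ if $\omega_j+H_j\geq h$. Mark the root as well. Then $H_j<h$ for every $j$.

Assign each node to the last marked node on the path from the root to it. Each marked $j\neq0$ begins a descending chain of total weight $\omega_j+H_j\geq h$, all of whose nodes are assigned to $j$. These chains are disjoint, so at most $1+W_h((k+1)ch)/h$ nodes are marked.

Let $j$ be assigned to $b$. The path $(b,j]$ has weight at most $H_b<h$. Its durations sum to at most $T_0$, so those not exceeding $h$ contribute at most $hT_0$ to $\sum\Delta_i^2$. Lemma~\ref{lem:branch} gives
\[
\|\vx_j-\Phi_{t_j,t_b}\vx_b\|\leq C_0e^{LT_0}(1+T_0)h.
\]
The curve $t\mapsto\Phi_{t,t_b}\vx_b$ moves by less than $h$ within one slab. Hence the nodes of the slab that are assigned to $b$ form a set of diameter $O(h)$, which meets a bounded number of $h$-cells.
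\end{proof}

\subsection{The dimension bound}
\begin{theorem}\label{thm:dim}
Under Assumption~\ref{ass}, there is $C$ such that, for all $0<\eta\leq1$ and $0<\varepsilon\leq1/e$,
\begin{gather}
\EE\sum_{j\geq1:\ t_j\leq T_0}\Delta_j^{2+\eta}\leq Ce^{C/\eta},\label{eq:moment}\\
\EE\,\mathcal N(\cK(T_0),\varepsilon)\leq\varepsilon^{-2}\exp\bigl(C\sqrt{\log(1/\varepsilon)}\bigr).\label{eq:covering}
\end{gather}
In particular, $\overline{\dim}\,\cK(T_0)\leq2$ almost surely.
\end{theorem}
\begin{proof}
For $t\leq T_0$ let $S(t)=\EE\sum_{j\leq N,\,t_j\leq t}\Delta_j^{2+\eta}$, which is bounded for fixed $N$. We group the iterations by lag.

Only a bounded number of $h_0$-cells meet $\mathbb X\times[0,T_0]$. By Lemma~\ref{lem:count} with $h=h_0$ and $h'=2T_0$, the lags of at least $h_0$ contribute at most a constant to $S(t)$.

Now let $h\in D=\{2^{-i}h_0\mid i\geq1\}$. An iteration with lag in $[h,2h)$ has duration in $[h,2h)$. If $t_j\leq t$, its parent lies in a slab with $kch\leq t-h$, and for such a slab $(k+2)ch\leq t$. Moreover, $W_h((k+1)ch)$ is at most the average of $W_h$ over $[(k+1)ch,(k+2)ch)$. Summing over these slabs, Lemmas~\ref{lem:count} and~\ref{lem:cover} bound the expected number of such iterations by
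\begin{equation}\label{eq:scale}
\frac{8C_1}{\theta ch}\int_0^t\Bigl(1+\frac{\EE W_h(\tau)}h\Bigr)d\tau.
\end{equation}

Multiply \eqref{eq:scale} by $(2h)^{2+\eta}\leq8h^{2+\eta}$ and sum over $h\in D$. We have $\sum_{h\in D}h^{1+\eta}\leq1$. Since $1-2^{-\eta}\geq\eta/2$, we also have
\begin{align*}
\sum_{h\in D}h^\eta\,\EE W_h(\tau)
&=\EE\sum_{j\leq N,\,t_j\leq\tau}\Delta_j^2\sum_{h\in D,\,h<\Delta_j}h^\eta\\
&\leq\frac2\eta S(\tau).
\end{align*}
Thus, with $C_2$ independent of $N$ and $\eta$,
\[
S(t)\leq C_2+\frac{C_2}\eta\int_0^tS(\tau)\,d\tau.
\]
Gr\"onwall's inequality gives $S(T_0)\leq C_2e^{C_2T_0/\eta}$, and letting $N\to\infty$ proves \eqref{eq:moment}.

Next, apply Lemma~\ref{lem:cover} with $h=\varepsilon$ to every slab, and use $W_\varepsilon\leq\varepsilon^{-\eta}\sum_j\Delta_j^{2+\eta}$. By monotone convergence, the expected number of $\varepsilon$-cells that are ever occupied is at most
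\[
C_1\Bigl(1+\frac{T_0}{c\varepsilon}\Bigr)\bigl(1+\varepsilon^{-1-\eta}C_2e^{C_2T_0/\eta}\bigr).
\]
The closures of these finitely many cells cover $\cK(T_0)$ and have diameter at most $\varepsilon$. The choice $\eta=(\log(1/\varepsilon))^{-1/2}$ gives \eqref{eq:covering}.

Finally, by Markov's inequality and the Borel--Cantelli lemma, almost surely $\mathcal N(\cK(T_0),2^{-i})$ is at most $i^2$ times its expectation for all large $i$. This proves the dimension bound.
\end{proof}

\begin{corollary}\label{cor:null}
Let $n\geq2$. Under Assumption~\ref{ass}, $\cK(T_0)$ almost surely has measure zero and is nowhere dense. For almost every fixed point of $\RR^n\times(0,T_0)$, almost surely some neighbourhood of it never receives a node. In the setting of Proposition~\ref{prop:box}, with no obstacles and $\vol\cB(T)>0$, this holds with $T_0=T$.
\end{corollary}
\begin{proof}
A compact subset of $\RR^{n+1}$ of upper box dimension less than $n+1$ has measure zero, and hence has empty interior. The second statement follows from Fubini's theorem, and the third from Proposition~\ref{prop:box}.
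\end{proof}

\subsection{The speed threshold}
If the drift is faster than one, it carries new nodes away so quickly that samples upstream keep selecting the root. The lags then do not shrink. To see that the resulting children fill an open set, even for an underactuated system, we need the following fact.

\begin{lemma}\label{lem:gain}
Minimize \eqref{eq:steer} from $(\vx_0,0)$ with duration $s$, with no constraints on the state or the input. The optimal input is $O(s)$, uniformly in time and in $\vy\in\mathbb X$. The endpoint has the form $\bm e(s)+G(s)Q\vy$, where $\bm e$ and $G$ are continuous and the matrix $G(s)$ is invertible for all small $s>0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:gain}.
\end{proof}

\begin{theorem}\label{thm:threshold}
Let $\vx_0$ lie in the interior of $\cB(0)$, at positive distance from the obstacles, and let $\bm0$ lie in the interior of $\mathbb U$. For every tuning and all small enough $T_0>0$, almost surely:
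\begin{enumerate}
\item if $\|A\vx_0+\vp\|<1$, then $\overline{\dim}\,\cK(T_0)\leq2$;
\item if $\|A\vx_0+\vp\|>1$, then $\cK(T_0)$ has nonempty interior in $\RR^{n+1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $T_0<\delta_{max}$ as in Proposition~\ref{prop:interior}, before the first subtask expires. In case 1), Assumption~\ref{ass} holds and Theorem~\ref{thm:dim} applies.

In case 2), coasting is still a flow. By Lemma~\ref{lem:branch}, every node $(\vx,t)$ with $t\leq T_0$ satisfies $\|\vx-\vx_0-t\vf_0\|\leq C_3t^2$. Fix $v$ with $1<v<\|\vf_0\|$, and decrease $T_0$ so that $C_3T_0<v-1$. Let $Y$ be the set of interior points $\vy$ of $\cB(T_0)$ such that
\[
\langle\vx_0-\vy,\vf_0\rangle>v\|\vx_0-\vy\|.
\]
It is open and contains $\vx_0-a\vf_0$ for small $a>0$. For $\vy\in Y$, put $\bm\nu=(\vx_0-\vy)/\|\vx_0-\vy\|$. Every node with $0<t\leq T_0$ satisfies
\begin{align*}
\|\vx-\vy\|-t&\geq\langle\bm\nu,\vx-\vy\rangle-t\\
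&\geq\|\vx_0-\vy\|+(v-1-C_3t)t>\|\vx_0-\vy\|.
\end{align*}
So, at every iteration, the root is the parent for each sample in $Y\times(0,T_0)$.

For small $T_0$, the unconstrained input of Lemma~\ref{lem:gain} takes values in $\mathbb U$. By Proposition~\ref{prop:interior} its trajectory is admissible and collision-free. Such a sample therefore creates the node $(\bm e(s)+G(s)Q\vy,s)$. This map is a homeomorphism of $\RR^n\times(0,T_0)$, and the samples are almost surely dense in $Y\times(0,T_0)$. Hence $\cK(T_0)$ contains the image of that open set.
\end{proof}

The value one comes from \eqref{eq:dist}, which adds a distance to a time. If the time difference has weight $\lambda>0$, rescaling time shows that the threshold is $\lambda$. A change of units alone can thus move an instance from one case to the other. For the spacecraft model of \cite[Sec.~VII]{source}, the drift has norm below $0.87$ on all of $\mathbb X$.

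\section{From coasting to coverage: Trapping}\label{sec:trap}
A nowhere dense set of nodes may still contain a solution. We now show that the nodes can also miss everything outside a thin tube. Here obstacles may be reachable, and $\cB$ need not be shrinking.

\begin{theorem}\label{thm:trap}
Let coasting be slow on $[0,T_1]$, where $0<T_1\leq T$, and let $\xi(t)=\Phi_{t,0}\vx_0$ stay at positive distance from the obstacles on that interval. For each $\varepsilon>0$ there is an integer $J$ with the following property. If the first $J$ sampled times satisfy
\begin{equation}\label{eq:seed}
(j-1)T_1/J<s_j\leq jT_1/J,\qquad j=1,\ldots,J,
\end{equation}
then, whatever the sampled states and the later samples are:
\begin{enumerate}
\item every node $(\vx,t)$ with $t\leq T_1$ satisfies $\|\vx-\xi(t)\|<\varepsilon$;
\item the parent of every node with time greater than $T_1$ has time greater than $T_1-\varepsilon$.
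\end{enumerate}
The event \eqref{eq:seed} has probability $(T_1/(JT))^J>0$.
\end{theorem}
\begin{proof}
Put $K_1=4/(1-V)$, $K=L+C_0K_1$, $h=2T_1/J$ and
\[
E(t)=h(e^{Kt}-1),\qquad\sigma=K_1he^{KT_1}.
\]
Let $M$ bound the speed of \eqref{eq:dyn} on $\mathbb X\times\mathbb U$. Choose $J$ so large that $E'\leq(1-V)/2$ on $[0,T_1]$, that $\sigma<\min\{\varepsilon,\delta_{max}\}$, and that $(1+M)\sigma$ is less than the distance from $\xi$ to the obstacles. Note that $E\leq\sigma$ on $[0,T_1]$.

We prove by induction on the iterations that all nodes with $t\leq T_1$ satisfy
\begin{equation}\label{eq:envelope}
\|\vx-\xi(t)\|\leq E(t),
\end{equation}
and that iteration $j\leq J$ creates a node at time $s_j$. The root satisfies \eqref{eq:envelope}.

Let $(\vy,s)$ be the current sample, with parent $(\vx,t)$. If $t>T_1$, there is nothing to check. Otherwise put $\bar s=\min\{s,T_1\}$. By \eqref{eq:seed} and the induction hypothesis, there is already a node $(\vx',t')$ with $\bar s-h\leq t'\leq\bar s$, both during and after the first $J$ iterations. If $t<t'$, part 2) of Lemma~\ref{lem:parent} gives
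\begin{align*}
t'-t&\leq V(t'-t)+E(t)+E(t')\\
&\leq\tfrac{1+V}2(t'-t)+2E(t),
\end{align*}
so $t'-t\leq K_1E(t)$. This bound is trivial if $t\geq t'$. In both cases,
\begin{equation}\label{eq:lag}
\bar s-t\leq K_1E(t)+h\leq K_1he^{Kt}\leq\sigma.
\end{equation}

If $s>T_1$, then \eqref{eq:lag} gives $t>T_1-\varepsilon$ and $t+\delta_{max}>T_1$. Any new node then has time greater than $T_1$ and satisfies 2).

If $s\leq T_1$, then \eqref{eq:lag} gives $\Delta=s-t\leq K_1he^{Kt}$. The steering trajectory stays within $(1+M)\sigma$ of $\xi(t)$, so it is collision-free and creates a node $(\vx^+,s)$. By \eqref{eq:flow} and Lemma~\ref{lem:steer},
\begin{align*}
\|\vx^+-\xi(s)\|&\leq e^{L\Delta}E(t)+C_0\Delta^2\\
&\leq he^{Kt}\bigl(e^{L\Delta}+C_0K_1\Delta\bigr)-h\leq E(s).
\end{align*}
This completes the induction and proves both claims.
\end{proof}

\section{Case study}\label{sec:case}
Consider $\dot{\vx}=\vu$ in the plane, with $\vx=(x^1,x^2)$ and
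\begin{equation}\label{eq:instance}
\begin{gathered}
\mathbb X=[-10,10]^2,\quad\mathbb U=[-1,1]^2,\quad\vx_0=\bm0,\\
\phi=G_{[10,11]}(x^1\geq0),\quad\mathcal O=[3,4]\times[-4,4],
\end{gathered}
\end{equation}
where $\mathcal O$ is the only obstacle. We take $\kappa(z)=z/30$ as the class-$\mathcal K$ function in the linear program of \cite[Sec.~V-C]{source}.

\subsubsection*{The time-varying set}
Rule~2 of \cite{source} gives $\alpha=10$ and $\beta=T=11$. The linear program maximizes $r$. It requires $\bar\gamma\geq r$, so that $\vx_0\in\cB(0)$, and $r\leq10$, so that the set is nonempty. At each vertex of $\mathbb X\times[0,10]$ it also requires an input with
\[
u^1-\frac{\bar\gamma}{10}\geq-\frac1{30}\Bigl(x^1+\bar\gamma\Bigl(1-\frac t{10}\Bigr)-r\Bigr).
\]
The best input is $u^1=1$. The worst vertex has $x^1=-10$ and $t=10$, where the condition reads $3\bar\gamma+r\leq20$. The vertices of $\mathbb X\times[10,11]$ only require $r\leq20$. The unique optimal parameters are therefore $\bar\gamma=r=5$, and
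\[
\cB(t)=\bigl[\min\{t/2,5\},\,10\bigr]\times[-10,10].
\]

\subsubsection*{A solution}
The constant input $(3/5,9/10)$ is interior to $\mathbb U$, and its trajectory is interior to $\cB(t)$ for all $t\in(0,11]$. Along it, $x^1\geq3$ implies $x^2\geq9/2$. It thus has positive clearance from $\mathcal O$ and solves the planning problem.

\begin{theorem}\label{thm:example}
On the instance \eqref{eq:instance} with $\kappa(z)=z/30$, for every tuning with diagonal $R$, there is a positive probability that the planner never creates a node with time at least $6$. The planner is therefore neither probabilistically complete nor asymptotically optimal.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:box} applies with $(w_1,w_2)=(1/2,0)$. On $[0,3]$ we have $\xi(t)=(t/2,0)$, which stays at distance at least $3/2$ from $\mathcal O$. Apply Theorem~\ref{thm:trap} with $T_1=3$ and $\varepsilon=1/2$, and suppose that \eqref{eq:seed} occurs.

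Assume that some node has time at least $6$. The expansions leading to it form an admissible, collision-free trajectory $\zeta$. Its last ancestor $(\vx,t)$ with $t\leq3$ satisfies $t>5/2$, $x^1<2$ and $|x^2|<1/2$. Since $\zeta(6)\in\cB(6)$, there is $\tau\in[t,6]$ with $\zeta^1(\tau)=3$. The input bound gives
\[
|\zeta^2(\tau)|<\tfrac12+\bigl(6-\tfrac52\bigr)=4.
\]
Thus $\zeta(\tau)\in\mathcal O$, a contradiction.

The probability of failure is hence bounded away from zero, uniformly in the number of iterations. On the failure event the best cost found remains infinite, although the optimal cost is finite.
\end{proof}

This proof uses the sampler only through the event \eqref{eq:seed}. It remains valid for any bias in the sampled states, and when a fixed fraction of the samples is drawn at random at time $T$. Our lower bound on the probability of failure is very small, so the theorem is consistent with the successful simulations in \cite{source}.

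\section{Conclusion}\label{sec:conclusion}
Forward invariance keeps every steering problem feasible, but it does not make the nodes fill the set. Under slow coasting in a shrinking set of positive volume with no reachable obstacle, their closure is almost surely at most two-dimensional. Near an interior start this bound fails for $n\geq2$ as soon as the drift is faster than one. In the presence of an obstacle, slow coasting can also make the planner incomplete.

We do not know whether the dimension two is attained, or what happens at speed exactly one. We also do not know whether the bound survives rejected expansions or the expiry of a subtask. In both situations a long expansion may be available when the shorter closing expansion of Lemma~\ref{lem:count} is not.

\appendix
\subsection{Proof of Proposition~\ref{prop:box}}\label{app:box}
\begin{proof}
Fix $t<s$ and one coordinate, and drop its index. We construct a function $z$ with $z(t)=x$, $a\leq z\leq b$ and $|\dot z|\leq w$. It will minimize $\int_t^s\dot\zeta^2$ among all Lipschitz functions $\zeta$ with $\zeta(t)=x$ and $a\leq\zeta\leq b$, and end at the projection of $x$ onto $[a(s),b(s)]$.

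If $x\in[a(s),b(s)]$, take $z\equiv x$. By symmetry, it remains to treat $x<a(s)$. Let $z$ be the least concave majorant on $[t,s]$ of the nondecreasing, $w$-Lipschitz function $\max\{x,a(\cdot)\}$. Then $z(t)=x$, $z(s)=a(s)$ and $0\leq\dot z\leq w$, so $a\leq z\leq a(s)\leq b$. By concavity, $z>x$ on $(t,s]$. Since $z$ is locally affine wherever it exceeds the function it majorizes, the nonnegative measure $\mu=-d\dot z$ on $(t,s)$ is carried by $\{z=a\}$. For any competitor $\zeta$, integration by parts gives
\[
\int_t^s\dot z\,(\dot\zeta-\dot z)=\dot z(s^-)\bigl(\zeta(s)-a(s)\bigr)+\int(\zeta-a)\,d\mu\geq0.
\]
Hence $\int\dot\zeta^2\geq\int\dot z^2$.

Together, these coordinates form an admissible trajectory. As $R$ is diagonal, it is the coasting trajectory, so $\Phi_{s,t}$ is the projection onto $\cB(s)$. Projections onto nested boxes satisfy \eqref{eq:flow} with $L=0$. They move coordinate $k$ by at most $w_k(s-t)$, which gives \eqref{eq:speed} with $V^2=\sum_kw_k^2$.
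\end{proof}

\subsection{Proof of Lemma~\ref{lem:gain}}\label{app:gain}
\begin{proof}
Let $\bar\zeta$ be the zero-input trajectory from $\vx_0$. On $L^2([0,s])$, define
\[
(\cL\vu)(\tau)=\int_0^\tau e^{A(\tau-\sigma)}B\vu(\sigma)\,d\sigma,\qquad\mathcal E\vu=(\cL\vu)(s).
\]
The operator norm of $\cL$ is $O(s)$. Viewing $\vy$ as a constant function, the minimizer is
\[
\vu=(R+\cL^*Q\cL)^{-1}\cL^*Q(\vy-\bar\zeta).
\]
Its $L^2$ norm is $O(s^{3/2})$, so $\cL\vu$ is uniformly bounded. The identity $\vu=R^{-1}\cL^*Q(\vy-\bar\zeta-\cL\vu)$ then gives $\sup\|\vu\|=O(s)$. The endpoint has the stated form, with
\[
G(s)\vq=\mathcal E(R+\cL^*Q\cL)^{-1}\cL^*\vq,\qquad\vq\in\RR^n.
\]
Continuity in $s$ follows by rescaling time to $[0,1]$.

To prove invertibility, let
\[
Z_k=\{\vq\mid B^T(A^T)^i\vq=\bm0\text{ for }0\leq i<k\}.
\]
Then $Z_0=\RR^n$, and $Z_n=\{\bm0\}$ by controllability. Write $\vq=\sum_{k<n}\vq_k$ with $\vq_k\in Z_k\cap Z_{k+1}^\perp$, and set $D_s\vq=\sum_ks^{-k}\vq_k$. As $s\to0$, uniformly in $\rho\in[0,1]$, the function $R^{-1/2}B^Te^{A^Ts\rho}D_s\vq$ converges to
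\[
P_{\vq}(\rho)=\sum_{k<n}\frac{\rho^k}{k!}R^{-1/2}B^T(A^T)^k\vq_k.
\]
The map $\vq\mapsto P_{\vq}$ is injective. Its range is $\bigoplus_k\rho^kU_k$, where $U_k=R^{-1/2}B^T(A^T)^kZ_k$. Since $A^TZ_{k+1}\subseteq Z_k$, we have $U_{k+1}\subseteq U_k$. In an orthonormal basis of $\RR^m$ adapted to these nested subspaces, the range therefore consists of all vector polynomials whose $i$th component has degree less than some integer $d_i\geq0$.

For $0\leq\sigma\leq s$, the adjoints are
\begin{align*}
(\mathcal E^*\vq)(s-\sigma)&=B^Te^{A^T\sigma}\vq,\\
(\cL^*\vq)(s-\sigma)&=\int_0^\sigma B^Te^{A^T\tau}\vq\,d\tau.
\end{align*}
Moreover, $(R+\cL^*Q\cL)^{-1}=R^{-1}+O(s^2)$ in operator norm. With $F_{\vq}(\rho)=\int_0^\rho P_{\vq}$, it follows that
\begin{equation}\label{eq:form}
\lim_{s\to0}s^{-2}\langle D_s\vq',G(s)D_s\vq\rangle=\int_0^1\langle P_{\vq'},F_{\vq}\rangle\,d\rho.
\end{equation}
Suppose that the right side vanishes for all $\vq'$. The $i$th component of $F_{\vq}$ has degree at most $d_i$ and is orthogonal on $[0,1]$ to all polynomials of degree less than $d_i$. It is thus a multiple of the shifted Legendre polynomial of degree $d_i$. That polynomial is nonzero at $0$, whereas $F_{\vq}(0)=\bm0$. Hence $F_{\vq}=\bm0$ and $\vq=\bm0$. The limit \eqref{eq:form} is therefore nondegenerate, and $G(s)$ is invertible for all small $s>0$.
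\end{proof}

\end{document}
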